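# A Bregman projection algorithm for the split feasibility problem with multiple output sets: A short proof of a corrected convergence theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short convergence proof for Ly's inertial Bregman projection algorithm for the split feasibility problem with multiple output sets. The published strong convergence theorem is false as stated, and we give a counterexample in the plane. Under its assumptions, we prove that an infinite run converges strongly to the claimed limit if and only if its step sizes do not stall. The proof uses one inequality along one subsequence. Stalling cannot occur if the gradient of the input Bregman function, or the gradients of all the output Bregman functions, are Lipschitz continuous on bounded sets. If one term is added to the line search test, strong convergence holds under the original assumptions alone.

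*Key words and phrases:* split feasibility problem; Bregman projection; Halpern method; inertial term; line search.

*2020 Mathematics Subject Classification:* 47J25; 65K10; 90C25.

## 1. Introduction

For $j=0,1,\dots,N$, let $\mathcal C_j$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H_j$, and let $\mathcal F_j:\mathcal H_0\to\mathcal H_j$ be bounded and linear, with $\mathcal F_0=I$. The split feasibility problem with multiple output sets [18] asks for a point of
$$\Omega:=\{u\in\mathcal H_0\mid \mathcal F_ju\in\mathcal C_j,\ j=0,1,\dots,N\}.$$
For $N=1$ this is the problem of Censor and Elfving [7], commonly solved by Byrne's CQ algorithm [6]. Halpern's anchoring step [11] is a standard way of making such methods converge in norm. Bregman distances [5] allow non-Euclidean geometries; see [13] for split variational inequalities and [9] for recent finite-dimensional schemes.

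Ly [14] combined these tools with inertia and a backtracking line search. Theorem 3.1 of [14] asserts that, under conditions (A1)–(A3) and (C1)–(C2) below, the iterates converge strongly to the Bregman projection of $x^0$ onto $\Omega$. The argument first bounds the iterates and then derives a three-term recursion. It ends with two cases, treated by lemmas of Chbani and Riahi [8] and of Maingé [15].

The shortest arguments we know for related methods place this last part in a cited result. One option is a sequence lemma like those of Saejung and Yotkaew [20] and He and Yang [12]; see [21, Theorem 2.1] for an inertial example. Another, used in [1], is a general Halpern theorem such as that of [2].

The statement in [14] also needs a correction. The passage from (3.19) to (3.22) of that paper drops the step size $\gamma_k$, which may tend to zero. Example 4.1 shows that the conclusion itself can then fail, so the unqualified statement cannot be proved. Our results, all under the conditions of [14], are as follows.

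1. We prove the assertion of [14] for every run for which it is true, namely every run that does not *stall* in the sense of Definition 3.1.

2. The proof needs no preliminary bound on the iterates, no recursion lemma and no division into monotone and nonmonotone cases. We quote only basic convex analysis.

3. The original algorithm never stalls under either of two Lipschitz conditions on bounded sets. With a relaxed line search test, no Lipschitz condition is needed.

Section 2 collects the tools. Section 3 states the algorithm and proves convergence. Section 4 contains the counterexample.

## 2. Preliminaries

Let $\mathcal H$ be a real Hilbert space. Let $f:\mathcal H\to\mathbb R$ be $\sigma$-strongly convex, and bounded and uniformly Fréchet differentiable on bounded sets. We use the following standard facts (see [3, 17]).

The gradient $\nabla f$ is bounded and uniformly continuous on bounded sets. It is a bijection of $\mathcal H$ with inverse $\nabla f^*$, where $f^*$ is the Fenchel conjugate. The Bregman distance
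$$D_f(x,y):=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$$
satisfies
$$D_f(x,y)\ge\frac\sigma2\|x-y\|^2 \tag{2.1}$$
and the three-point identity
$$D_f(x,z)=D_f(x,y)+D_f(y,z)+\langle\nabla f(y)-\nabla f(z),x-y\rangle. \tag{2.2}$$
Taking $z=x$ in (2.2) and using (2.1) gives
$$D_f(x,y)\le\langle\nabla f(x)-\nabla f(y),x-y\rangle,\qquad \sigma\|x-y\|\le\|\nabla f(x)-\nabla f(y)\|. \tag{2.3}$$

For a nonempty closed convex set $\mathcal C$, the Bregman projection $p=P^f_{\mathcal C}x$ is the unique minimizer of $D_f(\cdot,x)$ on $\mathcal C$. It satisfies
$$\langle\nabla f(x)-\nabla f(p),y-p\rangle\le0\qquad\forall y\in\mathcal C. \tag{2.4}$$
Finally, continuous convex functions are weakly lower semicontinuous.

We need one fact about real sequences. It is a variant of the subsequence principles in [12, 15, 20], but it assumes no recursion.

**Lemma 2.1.** *Let $s_k\ge0$ and $\alpha_k>0$, with $\sum_k\alpha_k=\infty$. If $s_k\not\to0$, then there is an infinite set $K\subseteq\mathbb N$ such that*
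$$\inf_{k\in K}s_{k+1}>0\qquad\text{and}\qquad\limsup_{k\in K}\frac{s_k-s_{k+1}}{\alpha_k}\le0.$$

**Proof.** Choose $c>0$ such that $J:=\{k\mid s_{k+1}>c\}$ is infinite. If no infinite subset of $J$ works, then there are $\varepsilon>0$ and $k_0$ such that $s_k\ge s_{k+1}+\varepsilon\alpha_k$ for all $k\in J$ with $k\ge k_0$. In particular, $k\in J$ and $k>k_0$ imply $k-1\in J$. Since $J$ is infinite, it contains every $k\ge k_0$. Summation gives $s_{k_0}\ge\varepsilon\sum_{k\ge k_0}\alpha_k=\infty$, which is impossible. ∎

## 3. The algorithm and convergence analysis

The following conditions, which are those of [14], hold throughout this section.

**(A1)** $\mathcal F_0=I$, and each $\mathcal F_j:\mathcal H_0\to\mathcal H_j$ is bounded and linear.

**(A2)** Each $g_j:\mathcal H_j\to\mathbb R$ is $\sigma_j$-strongly convex and Legendre, and is bounded and uniformly Fréchet differentiable on bounded sets. We write $g:=g_0$.

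**(A3)** $\Omega\ne\emptyset$.

**(C1)** $\alpha_k\in(0,1)$, $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$.

**(C2)** $\eta_k>0$ and $\eta_k/\alpha_k\to0$.

For $w,z\in\mathcal H_0$, put $p_j(w):=P^{g_j}_{\mathcal C_j}\mathcal F_jw$ and
$$d(w):=\sum_{j=0}^N\mathcal F_j^*\big[\nabla g_j(\mathcal F_jw)-\nabla g_j(p_j(w))\big],$$
$$r(w):=\sum_{j=0}^ND_{g_j}(p_j(w),\mathcal F_jw),\qquad S(z,w):=\sum_{j=0}^ND_{g_j}(\mathcal F_jz,\mathcal F_jw).$$
The residual $r$ measures infeasibility. By (2.1) and the minimality of $p_j(w)$,
$$\sum_{j=0}^N\frac{\sigma_j}2\|\mathcal F_jw-p_j(w)\|^2\le r(w)\le S(u,w)\qquad\forall u\in\Omega. \tag{3.1}$$

**Algorithm 3.1** (Ly [14])**.** Choose $\theta,\mu>0$, $\tau,\nu\in(0,1)$ and $x^0,x^1\in\mathcal H_0$. For $k\ge1$, perform the following steps.

*Step 1.* Put $w^k=\nabla g^*\big[\nabla g(x^k)+\theta_k(\nabla g(x^{k-1})-\nabla g(x^k))\big]$, where
$$\theta_k=\min\Big\{\theta,\frac{\eta_k}{\|\nabla g(x^{k-1})-\nabla g(x^k)\|}\Big\},\qquad \eta_k/0:=\infty.$$

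*Step 2.* Try $\gamma=\mu,\mu\nu,\mu\nu^2,\dots$ until $z=\nabla g^*[\nabla g(w^k)-\gamma d(w^k)]$ satisfies
$$\gamma S(z,w^k)\le\tau D_g(z,w^k). \tag{T}$$
Call the accepted pair $(\gamma_k,z^k)$.

*Step 3.* Put $x^{k+1}=\nabla g^*[\alpha_k\nabla g(x^0)+(1-\alpha_k)\nabla g(z^k)]$.

The auxiliary points $y_j^k$ of [14] enter only through $\sum_j\nabla g_j(y_j^k)=d(w^k)$, so we have eliminated them.

We also consider the variant in which (T) is replaced by the weaker test
$$\gamma S(z,w^k)\le\tau\big[D_g(z,w^k)+\gamma r(w^k)\big]. \tag{T$'$}$$
The idea of adding slack to a backtracking test to handle non-Lipschitz gradients appears in Nesterov's universal methods [16].

**Definition 3.1.** A *run* is an infinite sequence generated by Algorithm 3.1 with either test. It *stalls* if, along some subsequence, $w^k$ is bounded, $\gamma_k\to0$, and $r(w^k)$ is bounded away from zero.

In particular, a run with $\inf_k\gamma_k>0$ does not stall. The next computation is the usual one for CQ methods, and it also occurs in the proof of [14, Lemma 3.3].

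**Lemma 3.1.** *For $u\in\Omega$ and $w,z\in\mathcal H_0$,*
$$\langle d(w),u-z\rangle\le S(z,w)-r(w).$$
*In particular, $r(w)\le\|d(w)\|\,\|w-u\|$.*

**Proof.** Write $p=p_j(w)$. By (2.4) and then (2.2),
$$\begin{aligned}\langle\nabla g_j(\mathcal F_jw)-\nabla g_j(p),\mathcal F_ju-\mathcal F_jz\rangle&\le\langle\nabla g_j(\mathcal F_jw)-\nabla g_j(p),p-\mathcal F_jz\rangle\\&=D_{g_j}(\mathcal F_jz,\mathcal F_jw)-D_{g_j}(p,\mathcal F_jw)-D_{g_j}(\mathcal F_jz,p).\end{aligned}$$
Drop the last term and sum over $j$. For the second claim take $z=w$. ∎

**Remark 3.1.** In [14] the algorithm stops if $z^k=w^k$, and the convergence theorem concerns runs that never stop. If $z^k=w^k$, then $d(w^k)=0$, so $w^k\in\Omega$ by Lemma 3.1 and (3.1). We omit the stopping rule, since the analysis does not need it.

**Theorem 3.1.** *Assume* (A1)–(A3) *and* (C1)–(C2). *A run of Algorithm 3.1, with either test, converges strongly to $u^*:=P^g_\Omega(x^0)$ if and only if it does not stall.*

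**Proof.** Write $D=D_g$ and $s_k=D(u^*,x^k)$. We apply the three-point identity (2.2) to each step of the algorithm.

In Step 1 we have $\|\nabla g(w^k)-\nabla g(x^k)\|\le\eta_k$, so
$$D(u^*,w^k)\le s_k+\eta_k\|w^k-u^*\|. \tag{3.2}$$
In Step 2 the accepted pair satisfies (T′), whichever test is used. Hence, by Lemma 3.1,
$$\begin{aligned}D(u^*,z^k)&=D(u^*,w^k)-D(z^k,w^k)+\gamma_k\langle d(w^k),u^*-z^k\rangle\\&\le D(u^*,w^k)-(1-\tau)\big[D(z^k,w^k)+\gamma_kr(w^k)\big].\end{aligned} \tag{3.3}$$
For Step 3, expand $D(u^*,x^0)$ and $D(u^*,z^k)$ with middle point $x^{k+1}$, and add with weights $\alpha_k$ and $1-\alpha_k$. The inner products cancel, leaving
$$s_{k+1}+\alpha_kD(x^{k+1},x^0)+(1-\alpha_k)D(x^{k+1},z^k)=\alpha_kD(u^*,x^0)+(1-\alpha_k)D(u^*,z^k). \tag{3.4}$$

Put
$$E_k:=D(x^{k+1},z^k)+(1-\tau)\big[D(z^k,w^k)+\gamma_kr(w^k)\big].$$
Insert (3.3) into (3.4), add $\alpha_kD(u^*,w^k)$ to both sides, use (3.2) on the right, and divide by $\alpha_k$. This gives
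$$D(u^*,w^k)+D(x^{k+1},x^0)+\frac{1-\alpha_k}{\alpha_k}E_k\le D(u^*,x^0)+\frac{s_k-s_{k+1}}{\alpha_k}+\frac{\eta_k}{\alpha_k}\|w^k-u^*\|. \tag{3.5}$$
Every term on the left is nonnegative.

Suppose that the run does not stall and that $s_k\not\to0$. Take $K$ from Lemma 2.1, and let $k\to\infty$ in $K$.

The left side of (3.5) is at least $\frac{\sigma_0}2\|w^k-u^*\|^2$, while the right side is eventually at most $D(u^*,x^0)+1+\|w^k-u^*\|$. So $w^k$ is bounded, and by (C2) the right side has upper limit at most $D(u^*,x^0)$. Since $\alpha_k\to0$, it follows that $E_k\to0$. Thus $x^{k+1}-w^k\to0$ and $\gamma_kr(w^k)\to0$. As the run does not stall, $r(w^k)\to0$.

Shrink $K$ so that $w^k$, and hence $x^{k+1}$, converges weakly to some $\hat u$. Each function $\operatorname{dist}(\mathcal F_j\,\cdot\,,\mathcal C_j)$ is convex and continuous, and tends to zero along $w^k$ by (3.1). Hence $\hat u\in\Omega$. By weak lower semicontinuity and the definition of $u^*$,
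$$\liminf_{k\in K}D(x^{k+1},x^0)\ge D(\hat u,x^0)\ge D(u^*,x^0).$$
Now (3.5) forces $D(u^*,w^k)\to0$. Therefore $w^k\to u^*$, $x^{k+1}\to u^*$ and $s_{k+1}\to0$ along $K$, contrary to the choice of $K$. We conclude that the whole sequence $s_k$ tends to zero, and $x^k\to u^*$ by (2.1).

Conversely, suppose that $x^k\to u^*$. By (2.3), $\|w^k-x^k\|\le\eta_k/\sigma_0\to0$. Then $r(w^k)\le S(u^*,w^k)\to0$, so the run does not stall. ∎

**Corollary 3.1.** *Assume* (A1)–(A3), (C1)–(C2) *and one of the following:*

1. *the test is* (T′);
2. *the test is* (T), *and $\nabla g_1,\dots,\nabla g_N$ are Lipschitz continuous on bounded sets;*
3. *the test is* (T), *and $\nabla g$ is Lipschitz continuous on bounded sets.*

*Then every line search terminates, and $x^k\to P^g_\Omega(x^0)$ strongly.*

**Proof.** If $r(w^k)=0$, then $d(w^k)=0$ and the first trial is accepted. Now let $W$ be a bounded set on which $r\ge\varepsilon>0$. It suffices to find $\bar\gamma>0$ such that every $\gamma\le\bar\gamma$ passes the test at every $w\in W$. Indeed, the search then terminates with $\gamma_k\ge\min\{\mu,\nu\bar\gamma\}$ whenever $w^k\in W$. This excludes stalling, and Theorem 3.1 applies.

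By (3.1), the maps $p_j$, and hence $d$, are bounded on $W$. Let $z$ be the trial point for $w\in W$ and $\gamma\le\mu$, and put $\delta=\|z-w\|$. Below, $L$ denotes constants independent of $w$ and $\gamma$. By (2.3) and the uniform continuity of the gradients on bounded sets,
$$\delta\le L\gamma,\qquad S(z,w)\le\omega(\gamma)\,\delta,$$
where $\omega$ is independent of $w$ and $\omega(\gamma)\to0$ as $\gamma\to0$.

Under condition 1, $S(z,w)\le\tau\varepsilon\le\tau r(w)$ for small $\gamma$, which gives (T′).

Under condition 2, (2.3) and (2.1) give $S(z,w)\le L\,D_g(z,w)$. So (T) holds for $\gamma\le\tau/L$.

Under condition 3, Lemma 3.1 gives
$$\gamma\varepsilon\le\gamma\|d(w)\|\,\|w-u^*\|=\|\nabla g(z)-\nabla g(w)\|\,\|w-u^*\|\le L\delta.$$
Hence $\gamma S(z,w)\le L\omega(\gamma)\delta^2/\varepsilon$, and (T) holds for small $\gamma$ by (2.1). ∎

**Remark 3.2.**

1. For squared Euclidean and Mahalanobis distances, Corollary 3.1 applies to the unmodified algorithm. The Lipschitz constants and operator norms never need to be known.

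2. Estimate (3.2) treats inertia as an error of size $o(\alpha_k)$, as is done for instance in [21]. It holds for every $\theta>0$, whereas the convexity estimate (3.15) of [14] requires $\theta_k\le1$.

3. The comparison of $D_g(x^{k+1},x^0)$ with $\min_\Omega D_g(\cdot,x^0)$ is borrowed from the classical convergence proof for Tikhonov regularization [10]. The simplification comes from keeping this term in the exact identity (3.4). The single inequality (3.5) then yields boundedness, feasibility and the limit.

## 4. A counterexample

We show that a run with the original test (T) can stall under all the conditions of [14]. For a different failure of convergence of a Bregman method, see [4].

**Example 4.1.** Let $N=1$, $\mathcal H_0=\mathcal H_1=\mathcal C_0=\mathbb R^2$, $\mathcal F_1=I$ and $\mathcal C_1=\{(s,t)\mid s\ge1\}$. Thus $\Omega=\mathcal C_1$. Take $\theta=\mu=\tau=\nu=\frac12$. We construct a run that converges to $(0,0)\notin\Omega$.

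*(1) The Bregman functions.* Let $B$ be the closed unit disc centred at $(0,-1)$, and put
$$h(a,b):=\tfrac12\operatorname{dist}\big((a,b),B\big)^2+\tfrac12(a^2+b^2)-\sqrt{1+a^2},$$
$$g:=h^*,\qquad g_1(s,t):=\tfrac12(s^2+t^2)+1000\,|t|^{5/4}.$$
The first term of $h$ is convex, with the 1-Lipschitz gradient $I-P_B$. The rest has Hessian $\operatorname{diag}(1-(1+a^2)^{-3/2},\,1)$, so it is strictly convex with a 1-Lipschitz gradient. Thus $h$ is strictly convex, grows superlinearly and has a 2-Lipschitz gradient.

By conjugate duality [3, 19], these three properties make $g$ differentiable, finite and strongly convex, with $g^*=h$. The function $g_1$ is also differentiable, finite and strongly convex. Such functions on $\mathbb R^2$ are Legendre and continuously differentiable, so (A2) holds.

With $\psi(a):=1-(1+a^2)^{-1/2}$, we have $(I-P_B)(a,0)=\psi(a)\,(a,1)$. Therefore
$$X(a):=\nabla g^*(a,0)=\big(2a\psi(a),\psi(a)\big).$$
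For $0\le a\le1$, the formula $\psi'(a)=a(1+a^2)^{-3/2}$ gives
$$a/3\le\psi'(a)\le a,\qquad\psi(a)\le a^2/2,\qquad(2a\psi(a))'\le3a^2. \tag{4.1}$$

*(2) One line search.* Let $w=X(a)$ with $0<a\le\frac12$. Then $p_0(w)=w$. Since $g_1$ is separable and $2a\psi(a)<1$, we have $p_1(w)=(1,\psi(a))$, and so $d(w)=(2a\psi(a)-1,0)$. The trial point for $0<\gamma\le\frac12$ is therefore $z=X(c)$, where
$$c=a+\gamma\big(1-2a\psi(a)\big),\qquad a<c\le a+\gamma\le1.$$
In particular $z\ne w$, so the stopping rule of [14] is not triggered.

Since $\psi(a)>0$, the function $g_1$ is $C^2$ near $w$. Hence $S(z,w)/D_g(z,w)$ stays bounded as $\gamma\to0$, and the search terminates.

Next we bound the accepted step. By (2.3) and (4.1),
$$D_g(z,w)\le(c-a)\big(2c\psi(c)-2a\psi(a)\big)\le3c^2(c-a)^2.$$
By (4.1) we also have $\psi(c)-\psi(a)\ge c(c-a)/6$. On $[\psi(a),\psi(c)]\subset(0,c^2]$, the second derivative of $t^{5/4}$ is at least $\frac5{16}c^{-3/2}$. Taylor's formula gives
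$$S(z,w)\ge D_{g_1}(z,w)\ge1000\cdot\frac5{32}\,c^{-3/2}\cdot\frac{c^2(c-a)^2}{36}\ge4c^{1/2}(c-a)^2.$$
Consequently (T) implies $\gamma\le\frac38c^{3/2}$. Then $c-a\le\frac38c$, that is, $c\le\frac85a$. Since $\frac38(\frac85)^{3/2}<1$, every $\gamma\le\frac12$ that passes (T) satisfies
$$\gamma\le a^{3/2},\qquad a<c\le a+a^{3/2}. \tag{4.2}$$

*(3) The run.* Put $\beta_k=1/(k+1)$ and
$$\eta_k=\beta_k-\beta_{k+1},\qquad\alpha_k=1-\frac{\beta_{k+2}}{\beta_k+\beta_k^{3/2}}.$$
Then $\alpha_k\in(0,1)$, $\alpha_k\sim k^{-1/2}$ and $\eta_k\sim k^{-2}$, so (C1) and (C2) hold.

Start from $x^0=X(\xi_0)$ and $x^1=X(\xi_1)$, where $\xi_0=0$ and $\xi_1=\frac13$. We claim that
$$x^k=X(\xi_k)\quad\text{with}\quad0<\xi_k\le\beta_{k+1}\qquad\forall k\ge1.$$
This is true for $k=1$. Suppose it is true up to $k$. Step 1 gives $w^k=X(a_k)$ with $a_k=(1-\theta_k)\xi_k+\theta_k\xi_{k-1}$, and
$$0<a_k\le\xi_k+\eta_k\le\beta_k\le\tfrac12.$$
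By (4.2), Step 2 gives $z^k=X(c_k)$ with $0<c_k\le\beta_k+\beta_k^{3/2}$. Since $\nabla g(x^0)=0$, Step 3 gives $x^{k+1}=X(\xi_{k+1})$ with
$$0<\xi_{k+1}=(1-\alpha_k)c_k\le\beta_{k+2}.$$
This proves the claim.

Thus all the conditions of [14, Theorem 3.1] hold, every line search terminates, and the algorithm never stops. Nevertheless $x^k\to X(0)=(0,0)\notin\Omega$. The run stalls, with $\gamma_k\le\beta_k^{3/2}\to0$ and $r(w^k)\to\frac12$.

## 5. Conclusion

Under the conditions of [14], a run of the inertial Bregman projection algorithm converges strongly to $P^g_\Omega(x^0)$ exactly when it does not stall. The proof rests on inequality (3.5) and an elementary choice of subsequence. Stalling can occur with the original line search. It is excluded by either Lipschitz condition in Corollary 3.1, or, with no additional assumption, by the test (T′).
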